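\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\begin{document}

\title{Two-way information bound for entropy production in time-asymmetric protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For time-symmetric protocols, the Shannon entropy of the entropy production is known to be bounded by a function $M$ of its mean. We remove the symmetry assumption. For forward and backward distributions that obey the Crooks fluctuation theorem and have finite means, we prove $H_F+H_B\leq M(\langle\Sigma\rangle_F)+M(\langle\Sigma\rangle_B)$ with the same $M$. This holds on the real line and on every symmetric discrete support for which $M$ is defined. The proof replaces the pair by two explicit time-symmetric distributions, keeping each mean and without lowering the sum of any concave integral functional. On the real line, we also find the exact maximum of $\theta H_F+(1-\theta)H_B$ at given means for every $0<\theta<1$, and show that at every positive mean a single direction can violate the known bound. Two slowly driven oscillators saturate the new bound in the limit of large dissipation, at any fixed ratio of the means. The construction also yields bounds for Tsallis entropies of order above $1/2$ and for the variance.
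\end{abstract}
\maketitle

{\bf\emph{Introduction -}} In a small driven system, the entropy production $\Sigma$ changes from one run to the next, and fluctuation theorems (FTs) restrict how it can be distributed \cite{Seifert,Campisi}. For a forward protocol and its time reverse, the Crooks FT \cite{Crooks} states that
\begin{equation}
\label{Crooks}
P_F(\Sigma)=e^{\Sigma}P_B(-\Sigma).
\end{equation}
We call two normalized distributions related by (\ref{Crooks}) a Crooks pair. Their means, $a=\langle\Sigma\rangle_F$ and $b=\langle\Sigma\rangle_B$, are nonnegative, and we assume throughout that they are finite. If the experiment coincides with its own reverse, then $P_F=P_B=P$, and (\ref{Crooks}) becomes the strong detailed fluctuation theorem (DFT),
\begin{equation}
\label{DFT}
P(\Sigma)=e^{\Sigma}P(-\Sigma).
\end{equation}

Several tight bounds follow from (\ref{DFT}), notably on the variance \cite{Merhav} and in the form of thermodynamic uncertainty relations (TURs) \cite{Hasegawa,Timpanaro}. Salazar \cite{Salazar} obtained one for the information $H[P]=-\int P\ln P$. Here $\int$ stands either for a sum over a countable support $s=-s$ or for an integral over the real line. Write $t=\tanh(\Sigma/2)$ and define the maximal distribution
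\begin{equation}
\label{maximal}
P_\lambda(\Sigma)=\frac{1}{Z(\lambda)}\exp\Big(\frac{\Sigma}{2}-\lambda\frac{\Sigma t}{2}\Big).
\end{equation}
We assume that the normalization $Z(\lambda)$ is finite for some $\lambda$, as it is for finite supports, lattices and the real line. Salazar's theorem says that a solution of (\ref{DFT}) with mean $\mu$ obeys
\begin{equation}
\label{old}
H[P]\leq M(\mu):=\inf_\lambda\Big[\ln Z(\lambda)+\frac{\lambda-1}{2}\mu\Big].
\end{equation}
When $\lambda$ can be tuned so that $P_\lambda$ has mean $\mu$, that value attains the infimum and $P_\lambda$ saturates the bound.

Time symmetry excludes common experiments, such as stretching a molecule, compressing a trap or erasing a bit. TURs have been extended to this situation by combining the two directions \cite{Proesmans,Potts,Francica,TimpanaroFamily}. In particular, Francica \cite{Francica} observed that $(P_F+P_B)/2$ obeys (\ref{DFT}). Applied to (\ref{old}), his observation gives
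\begin{equation}
\label{averaged}
H_F+H_B\leq 2M\Big(\frac{a+b}{2}\Big),
\end{equation}
where $H_F=H[P_F]$ and $H_B=H[P_B]$. This discards the difference between the means. Other related work addresses different questions. Hasegawa and Nishiyama \cite{Nishiyama} bound the entropy of odd observables from below, and Farih \cite{Farih} maximizes the differential entropy given only the forward mean and $\langle e^{-\Sigma}\rangle=1$.

In this paper, we ask what remains of (\ref{old}) for an arbitrary protocol. Each direction can violate it, but the two together cannot. Our main result is that \emph{every Crooks pair on the given support satisfies}
\begin{equation}
\label{main}
H_F+H_B\leq M(a)+M(b),
\end{equation}
\emph{with equality if and only if $P_F=P_B$ and this distribution saturates} (\ref{old}). Any excess of information in one direction is therefore compensated in the other. Setting $P_F=P_B$ recovers Salazar's theorem. Since $M$ is concave, (\ref{main}) also implies (\ref{averaged}), and on the real line the gain can be arbitrarily large.

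Inequality (\ref{main}) comes from a structural fact which, to our knowledge, is new. \emph{For every Crooks pair there are distributions $P_1$ and $P_2$, each obeying the strong DFT, and a number $\xi$ with $|\xi|<1$, such that}
\begin{equation}
\label{sym}
\begin{gathered}
\langle\Sigma\rangle_1=a,\qquad \langle\Sigma\rangle_2=b,\\
P_1+P_2=P_F+P_B,\\
|P_1-P_2|\leq|\xi|\,|P_F-P_B|,
\end{gathered}
\end{equation}
\emph{the last two relations holding pointwise.} As a result, upper bounds on concave integral functionals pass from time-symmetric protocols to general ones, with each direction keeping its own mean.

On the real line we also solve the extremal problem exactly. \emph{For all $a,b>0$ and $0<\theta<1$, a unique Crooks pair with means $a,b$ maximizes $\theta H_F+(1-\theta)H_B$. Its forward density has the form}
\begin{equation}
\label{newmaximal}
P_F(\Sigma)=\exp\Big[A(\Sigma)+B(\Sigma)\tanh\frac{\Sigma+\delta}{2}\Big],
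\end{equation}
\emph{where $A$ and $B$ are affine functions and $\delta=\ln[\theta/(1-\theta)]$.} The maximum $M_\theta(a,b)$ is given in (\ref{Mtheta}). It satisfies $M_\theta(\mu,\mu)>M(\mu)$ whenever $\theta\neq1/2$, so the equal weights in (\ref{main}) are necessary.

{\bf\emph{Formalism -}} We first construct $P_1$ and $P_2$, then deduce (\ref{main}), and finally treat unequal weights. If $P_F$ has a discrete support $s_0$ that is not symmetric, we take $s=s_0\cup(-s_0)$. Densities that agree almost everywhere are identified.

Let $S=P_F+P_B$ and $\Delta=P_F-P_B$. By (\ref{Crooks}),
\begin{equation}
S(-\Sigma)=e^{-\Sigma}S(\Sigma),\qquad
\Delta(-\Sigma)=-e^{-\Sigma}\Delta(\Sigma).
\end{equation}
Thus $S$ obeys (\ref{DFT}), and so does $|\Delta|$. Let $fW$ be integrable, with either $f$ odd and $W(-\Sigma)=e^{-\Sigma}W(\Sigma)$, or $f$ even and $W(-\Sigma)=-e^{-\Sigma}W(\Sigma)$. Because $1+t=e^\Sigma(1-t)$, the function $(1-t)fW$ is odd in both cases. Hence
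\begin{equation}
\label{identity}
\int fW=\int f\,t\,W.
\end{equation}
The first case is the familiar identity used in \cite{Merhav,Hasegawa,Salazar}. The second, with $f=1$, gives $\int t\Delta=\int\Delta=0$. Therefore, for every constant $\sigma$,
\begin{equation}
\label{difference}
a-b=\int(\Sigma-\sigma t)\,\Delta .
\end{equation}

The key step compares the odd function in (\ref{difference}) with an even one. Write $t(x)=\tanh(x/2)$, fix $x_0\geq0$, and put $c=x_0t(x_0)$ and $\sigma=x_0/t(x_0)$, with $\sigma=2$ if $x_0=0$. We claim that
\begin{equation}
\label{key}
|x-\sigma t(x)|<|x\,t(x)-c|\qquad\text{for }|x|\neq x_0,
\end{equation}
while both sides vanish for $|x|=x_0$. It suffices to take $x\geq0$. Let $f_1=x-\sigma t(x)$ and $f_2=x\,t(x)-c$, so that $f_1(x_0)=f_2(x_0)=0$. The ratio $x/t(x)$ increases from the value $2$. Hence $\sigma\geq2$, and $f_1$ is nonpositive on $[0,x_0]$ and nonnegative on $[x_0,\infty)$. Using $t'=(1-t^2)/2$, we find for $x>0$
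\begin{equation}
(f_2-f_1)'=(1-t)\Big[\frac{(x+\sigma)(1+t)}{2}-1\Big]>0.
\end{equation}
It follows that $0\leq f_1<f_2$ for $x>x_0$ and $f_2<f_1\leq0$ for $x<x_0$, which proves (\ref{key}).

If $\Delta=0$, then (\ref{sym}) holds with $P_1=P_2=P_F$ and $\xi=0$. Otherwise, let $x_0$ be a median of $|\Sigma|$ under the weight $|\Delta|$. This means that each of the sets $|\Sigma|>x_0$ and $|\Sigma|<x_0$ carries at most half of $\int|\Delta|$. Their weights then differ by no more than the weight of the set $|\Sigma|=x_0$. We can therefore define an even function $u$, equal to $+1$ on the first set, $-1$ on the second, and a constant in $[-1,1]$ on the third, such that
\begin{equation}
\label{balance}
\int u\,|\Delta|=0.
\end{equation}
Apply (\ref{identity}) with $f=\Sigma u$ and $W=|\Delta|$, and then use (\ref{balance}). Since $\Sigma t$ increases with $|\Sigma|$, we obtain
\begin{equation}
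\label{K}
K:=\int\Sigma u|\Delta|=\int(\Sigma t-c)\,u|\Delta|=\int|\Sigma t-c|\,|\Delta|.
\end{equation}
Equations (\ref{difference}) and (\ref{key}) now give
\begin{equation}
|a-b|\leq\int|\Sigma-\sigma t|\,|\Delta|\leq K.
\end{equation}
The last inequality is strict if $K>0$, because $|\Delta|$ then has weight outside $|\Sigma|=x_0$. Set $\xi=(a-b)/K$ if $K>0$, and $\xi=0$ if $K=0$. In both cases $|\xi|<1$ and $\xi K=a-b$. The required distributions are
\begin{equation}
\label{P12}
P_1=\frac{S+\xi u|\Delta|}{2},\qquad P_2=\frac{S-\xi u|\Delta|}{2}.
\end{equation}
They are nonnegative because $|\Delta|\leq S$, and normalized by (\ref{balance}). They obey (\ref{DFT}) because $S$ and $|\Delta|$ do and $u$ is even. By (\ref{K}), their means are $(a+b\pm\xi K)/2$, that is, $a$ and $b$. The pointwise relations are immediate, so (\ref{sym}) is proved.

Next, consider a functional $\Phi[P]=\int\varphi(\Sigma,P(\Sigma))$, with $\varphi$ concave in its second argument. Assume that the positive part of the integrand is integrable for every distribution with $\langle|\Sigma|\rangle<\infty$, so that $\Phi$ takes values in $[-\infty,\infty)$. At each point, $P_1$ and $P_2$ have the same sum as $P_F$ and $P_B$ and lie between them. Concavity gives
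\begin{equation}
\label{transfer}
\begin{split}
\Phi[P_F]+\Phi[P_B]&\leq\Phi[P_1]+\Phi[P_2]\\
&\leq M_\Phi(a)+M_\Phi(b),
\end{split}
\end{equation}
where $M_\Phi(\mu)$ is the supremum of $\Phi$ over solutions of (\ref{DFT}) with mean $\mu$ on the same support.

The information is such a functional, by Gibbs' inequality \cite{Cover} with respect to $P_\lambda$. Moreover, (\ref{identity}) shows that a solution of (\ref{DFT}) with mean $\mu$ has
\begin{equation}
\label{gibbs}
H[P]=\ln Z(\lambda)+\frac{\lambda-1}{2}\mu-D(P\|P_\lambda)
\end{equation}
whenever $Z(\lambda)<\infty$, where $D\geq0$ is the Kullback-Leibler divergence. This is (\ref{old}), and inserting it in (\ref{transfer}) proves (\ref{main}).

The construction also supplies a remainder. Put $z=\Delta/S$ where $S>0$, and let
\begin{equation}
\begin{split}
j(z)&=\frac{(1+z)\ln(1+z)+(1-z)\ln(1-z)}{2}\\
&=\sum_{n\geq1}\frac{z^{2n}}{2n(2n-1)} .
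\end{split}
\end{equation}
Then $-P_F\ln P_F-P_B\ln P_B=-S\ln(S/2)-Sj(z)$. The same formula holds for $P_1$ and $P_2$ with $z$ replaced by $\xi u|z|$, and the series shows that $j(\xi u|z|)\leq\xi^2j(z)$. Integrating, we get the stronger bound
\begin{equation}
\label{remainder}
H_F+H_B+2(1-\xi^2)J\leq M(a)+M(b),
\end{equation}
where $J=\frac12\int Sj(z)$ is the Jensen-Shannon divergence of $P_F$ and $P_B$. Since $|\xi|<1$, equality in (\ref{main}) forces $J=0$, that is, $P_F=P_B$. This settles the equality case.

We now specialize to the real line and fix $a,b>0$ and $0<\theta<1$. We use the weighted mixture of the two directions, as in Bennett's acceptance ratio method \cite{Bennett} and in the TURs of \cite{TimpanaroFamily}:
\begin{equation}
\begin{gathered}
R(\Sigma)=\theta P_F(\Sigma)+(1-\theta)P_B(-\Sigma),\\
w(\Sigma)=\frac{1}{1+e^{-\Sigma-\delta}} .
\end{gathered}
\end{equation}
Relation (\ref{Crooks}) is equivalent to $\theta P_F(\Sigma)=wR$ and $(1-\theta)P_B(-\Sigma)=(1-w)R$. Define
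\begin{equation}
\begin{aligned}
T(\Sigma)&=\big(w,\ \Sigma w,\ -\Sigma(1-w)\big),\\
\tau&=\big(\theta,\ \theta a,\ (1-\theta)b\big).
\end{aligned}
\end{equation}
Crooks pairs with means $a,b$ then correspond one to one to probability densities $R$ with $\int TR=\tau$. With $\eta(w)=-w\ln w-(1-w)\ln(1-w)$, substitution gives
\begin{equation}
\label{chain}
\theta H_F+(1-\theta)H_B=H[R]+\int\eta(w)R-\eta(\theta).
\end{equation}
This suggests the exponential family
\begin{equation}
R_\beta=\frac{e^{\eta(w)-\beta\cdot T}}{Y(\beta)},\qquad \beta=(\beta_0,\beta_1,\beta_2).
\end{equation}
The exponent behaves as $-\beta_1\Sigma+O(1)$ at $+\infty$ and as $-\beta_2|\Sigma|+O(1)$ at $-\infty$. So the normalization $Y$ is finite exactly on the open set $\beta_1,\beta_2>0$. Also, the constant function and the three components of $T$ are linearly independent. We may thus use the standard theorem on such regular minimal families: the map $\beta\mapsto\int TR_\beta$ is a bijection from that open set onto the interior of the closed convex hull of the support of $T$ (Theorem 9.2 of \cite{Barndorff}, Theorem 3.6 of \cite{Brown}).

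To see that $\tau$ lies in this interior, we first show that any $a',b'>0$ are the means of some Crooks pair of probability measures. Let $E$ be a unit exponential variable and $p>0$. The laws of $pE-\ln(1+p)$ and $\ln(1+p)-pE/(1+p)$ form a Crooks pair, with means
\begin{equation}
a_p=p-\ln(1+p),\qquad b_p=\ln(1+p)-\frac{p}{1+p}.
\end{equation}
Mixing this pair with its exchange and with the point mass at zero realizes the whole triangle with vertices $(0,0)$, $(a_p,b_p)$ and $(b_p,a_p)$. Since $a_p\to\infty$ and $b_p/a_p\to0$, the triangle contains $(a',b')$ for large $p$.

Suppose now that $\tau$ is not interior. Then some nonconstant affine function $\ell$ has $\ell(T(\Sigma))\geq0$ for all $\Sigma$ and $\ell(\tau)\leq0$. Averaging over the pairs just found gives $\ell(\theta,\theta a',(1-\theta)b')\geq0$ for all $a',b'>0$. This affine function of $(a',b')$ is nonnegative on the open quadrant and nonpositive at $(a,b)$, so it vanishes identically. Hence $\ell(T)$ is a nonzero multiple of $w-\theta$. But $w-\theta$ changes sign, a contradiction.

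There is therefore a unique $\beta^*$ with $\int TR_{\beta^*}=\tau$. For every admissible $R$ and $\beta$, the right side of (\ref{chain}) equals $\ln Y(\beta)+\beta\cdot\tau-\eta(\theta)-D(R\|R_\beta)$. Consequently
\begin{equation}
\label{Mtheta}
\begin{split}
\theta H_F+(1-\theta)H_B&\leq M_\theta(a,b)\\
&:=\min_\beta\big[\ln Y(\beta)+\beta\cdot\tau\big]-\eta(\theta),
\end{split}
\end{equation}
with equality exactly when $R=R_{\beta^*}$. Using $\ln w+\eta(w)=(1-w)(\Sigma+\delta)$, the maximizer is
\begin{equation}
\ln P_F=(1-w)(\Sigma+\delta)-\beta^*\cdot T-\ln[\theta Y(\beta^*)].
\end{equation}
This has the form (\ref{newmaximal}), because $2w=1+\tanh[(\Sigma+\delta)/2]$.

Finally, take $a=b=\mu>0$. On the real line $Z(\lambda)$ is finite exactly for $\lambda>1$. The same theorem, applied to the statistic $\Sigma t$, provides a $\lambda>1$ for which $P_\lambda$ has mean $\mu$. The pair $P_F=P_B=P_\lambda$ is admissible and gives the value $M(\mu)$ for every $\theta$. By (\ref{main}), it is the maximizer for $\theta=1/2$. For $\theta\neq1/2$ it is not of the form (\ref{newmaximal}). Indeed, $\ln P_\lambda$ continues to a meromorphic function with a pole at $i\pi$, whereas the exponent in (\ref{newmaximal}) has poles only on the line $\mathrm{Re}\,\Sigma=-\delta\neq0$. Uniqueness of the maximizer yields
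\begin{equation}
\label{strict}
M_\theta(\mu,\mu)>M(\mu)\qquad(\theta\neq1/2).
\end{equation}
For $\theta>1/2$, combining (\ref{strict}) with (\ref{main}) shows that the maximizer has $H_F>M(\mu)$. Thus (\ref{old}) can fail for a single direction at every positive mean, even when the two means agree.

{\bf\emph{Application to a force quench -}} Each maximizer (\ref{newmaximal}) is the exact statistics of a simple protocol. Set $k_BT=1$ and let a particle with coordinate $y$ equilibrate in the potential $U(y)=-\ln P_F(y)$. Then switch suddenly to $U(y)+y$, which adds a constant force. The work is $y$, and the free energy is unchanged because $\int e^{-y}P_F(y)dy=1$. Hence $\Sigma=y$ has density $P_F$. The reverse quench starts from the equilibrium density $e^{-y}P_F(y)$ and has $\Sigma=-y$, so it produces $P_B$. The bound (\ref{Mtheta}) therefore cannot be lowered by restricting attention to quenches of a single particle.

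{\bf\emph{Application to driven oscillators -}} Two classical harmonic oscillators are equilibrated at $k_BT=1$ and then isolated. The frequency of the first is slowly multiplied by $1+p$, and that of the second is slowly divided by $1+q$, with $p,q>0$. In the adiabatic limit each energy stays proportional to its frequency, so the dissipated work is
\begin{equation}
\begin{gathered}
\Sigma=pE_1-q'E_2-L,\\
q'=\frac{q}{1+q},\qquad L=\ln\frac{1+p}{1+q},
\end{gathered}
\end{equation}
where $E_1$ and $E_2$ are independent unit exponentials. Its density is
\begin{equation}
P_F(\Sigma)=\frac{1}{p+q'}
\begin{cases}
e^{-(\Sigma+L)/p},&\Sigma>-L,\\
e^{(\Sigma+L)/q'},&\Sigma<-L.
\end{cases}
\end{equation}
The backward density is obtained by exchanging $p$ and $q$, and (\ref{Crooks}) follows by substitution. The mean and the information are
\begin{equation}
\label{osc}
a=p-q'-L,\qquad H_F=1+\ln(a+L+2q').
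\end{equation}

To compare with (\ref{main}), we show that on the real line
\begin{equation}
\label{Mestimate}
1+\ln\mu\leq M(\mu)\leq1+\ln(\mu+C)\qquad(\mu\geq1),
\end{equation}
for an absolute constant $C$. The lower bound follows from (\ref{old}) and (\ref{osc}) with $p=q$, where $a=p^2/(1+p)$ takes every positive value. For the upper bound, take $\lambda=1+2/\mu\leq3$. Folding the integral onto the positive axis gives
\begin{equation}
\begin{split}
Z(\lambda)&=\int_0^\infty(1+e^{-x})\,e^{\lambda x/(1+e^x)}e^{-x/\mu}dx\\
&\leq\mu+\int_0^\infty\big[(1+e^{-x})\,e^{3x/(1+e^x)}-1\big]dx .
\end{split}
\end{equation}
The last integral converges and defines $C$.

Now let $p,q\to\infty$ with $p/q\to r$, for any fixed $r>0$. Then $L$ stays bounded, $a/b\to r$, and (\ref{osc}) and (\ref{Mestimate}) give
\begin{equation}
\begin{aligned}
M(a)+M(b)-H_F-H_B&=O(1/a),\\
2M\Big(\frac{a+b}{2}\Big)-H_F-H_B&\to\ln\frac{(1+r)^2}{4r}.
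\end{aligned}
\end{equation}
So (\ref{main}) is asymptotically tight at every ratio of the means, while the error of the averaged bound (\ref{averaged}) grows without limit with that ratio. The example also shows the failure of (\ref{old}) explicitly: $H_F>M(a)$ whenever $a\geq1$ and $L>C$.

{\bf\emph{Application to Tsallis and R\'enyi entropies -}} On the real line, fix $\alpha>1/2$ with $\alpha\neq1$ and let
\begin{equation}
\Phi_\alpha[P]=\frac{1}{1-\alpha}\int P^\alpha .
\end{equation}
This is the Tsallis entropy up to an additive constant, and the R\'enyi entropy is an increasing function of it. The integrand is concave in $P$. For $\alpha<1$, H\"older's inequality shows that it is integrable when $\langle|\Sigma|\rangle<\infty$. Hence (\ref{transfer}) applies, and it remains to find $M_{\Phi_\alpha}$.

We adapt the usual power-law maximizers of R\'enyi entropy \cite{Lutwak} to the strong DFT. For $k>0$, let $v=1+(1-\alpha)k\Sigma t$ and $v_+=\max(v,0)$, and define
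\begin{equation}
\label{renyimax}
Q_k=C_k\,\omega\,v_+^{1/(\alpha-1)},\qquad
\omega=\Big(\frac{1+e^{-\Sigma}}{1+e^{-\alpha\Sigma}}\Big)^{1/(\alpha-1)},
\end{equation}
where $C_k$ is a normalization constant. The factor $\omega$ obeys (\ref{DFT}), and on $\Sigma\geq0$ it lies between two positive constants. So $Q_k$ obeys (\ref{DFT}), and its mean $\langle\Sigma t\rangle$ is finite and continuous in $k$.

This mean takes every positive value. As $k\to0$, we have $C_k\to0$ and $Q_k\leq C_k\omega$, so the mass leaves every bounded set and the mean diverges. As $k\to\infty$ with $\alpha>1$, the support shrinks to the origin. For $\alpha<1$, write $Q_k\propto\omega(\epsilon+\Sigma t)^{-\gamma}$, with $\gamma=1/(1-\alpha)>2$ and $\epsilon=\gamma/k\to0$. The normalizing integral diverges, while the unnormalized contribution of $\Sigma t>\zeta$ to the mean stays bounded for each $\zeta>0$. The mean therefore tends to zero in both cases. Let $k(\mu)$ be a value that gives the mean $\mu>0$.

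Let $P$ be any solution of (\ref{DFT}) with mean $\mu$, and take $k=k(\mu)$. By concavity,
\begin{equation}
\begin{split}
\Phi_\alpha[P]-\Phi_\alpha[Q_k]&\leq\frac{\alpha}{1-\alpha}\int Q_k^{\alpha-1}(P-Q_k)\\
&=\frac{\alpha C_k^{\alpha-1}}{1-\alpha}\int v_+(P-Q_k).
\end{split}
\end{equation}
The second line follows by folding onto $\Sigma>0$ and using $\omega(\Sigma)^{\alpha-1}+e^{-\Sigma}\omega(-\Sigma)^{\alpha-1}=1+e^{-\Sigma}$. By (\ref{identity}), $\int v(P-Q_k)=0$, so the last integral equals $\int(v_+-v)P$. It vanishes for $\alpha<1$. For $\alpha>1$ it is nonnegative and its prefactor is negative. Thus $Q_{k(\mu)}$ is a maximizer, and every Crooks pair of densities satisfies
\begin{equation}
\Phi_\alpha[P_F]+\Phi_\alpha[P_B]\leq\Phi_\alpha[Q_{k(a)}]+\Phi_\alpha[Q_{k(b)}].
\end{equation}
Equality holds for $P_F=P_B=Q_k$. In particular, in at least one direction the R\'enyi entropy does not exceed that of (\ref{renyimax}) at the same mean.

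{\bf\emph{Other applications -}} The proof of (\ref{sym}) uses only a $\sigma$-finite reference measure and a measure-preserving involution that reverses the sign of $\Sigma$. It therefore applies to arbitrary laws of $\Sigma$, taking as reference the sum of the two laws and their reflections. It also applies to the joint distribution of charges $\mathcal Q_i$ with $\Sigma=\sum_iA_i\mathcal Q_i$. In that case $P_1$ and $P_2$ obey the exchange FT, and (\ref{main}) bounds the joint information, provided $Z(\lambda)$, now summed over the charges, is finite for some $\lambda$.

Linear functionals are covered by (\ref{transfer}) as well. Let $g(\mu)\geq0$ solve $g\tanh(g/2)=\mu$. Under (\ref{DFT}), the least value of $\langle\Sigma^2\rangle$ at mean $\mu$ is $g(\mu)^2$ \cite{Merhav,Timpanaro}. Hence every Crooks pair satisfies
\begin{equation}
\label{variance}
\langle\Sigma^2\rangle_F+\langle\Sigma^2\rangle_B\geq g(a)^2+g(b)^2 .
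\end{equation}
Francica's TUR \cite{Francica}, applied to $\Sigma$, has $2g((a+b)/2)^2$ on the right. The function $g^2$ is convex, being the minimum of a linear functional at fixed mean, so (\ref{variance}) implies that bound. It also keeps the sum of the two variances at or above $g(b)^2-b^2>0$ as $a\to\infty$ at fixed $b>0$. The bound $(a+b)^2/(e^{(a+b)/2}-1)$ of \cite{Proesmans,Potts} vanishes in that limit.

{\bf\emph{Conclusions -}} The information bound of \cite{Salazar} holds without time symmetry once the forward and backward experiments are counted together, each with its own mean. The reason is that any Crooks pair can be mixed pointwise into two time-symmetric distributions with those same means. On the real line, the bound fails for one direction alone, becomes tight at large dissipation for any fixed ratio of the means, and is complemented by the exact optimum (\ref{Mtheta}) at all positive means.

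Two questions remain open. For $\alpha\neq1$ we have bounded the sum of the Tsallis entropies, and we have not proved the analogous inequality for the sum of the R\'enyi entropies. Also, the construction preserves both means of $\Sigma$, but for other currents it preserves in general only the sum of the forward and backward means. A version that kept those separately would carry further TURs over to asymmetric protocols.

\begin{thebibliography}{99}
\bibitem{Seifert} U. Seifert, Rep. Prog. Phys. \textbf{75}, 126001 (2012).
\bibitem{Campisi} M. Campisi, P. H\"anggi, and P. Talkner, Rev. Mod. Phys. \textbf{83}, 771 (2011).
\bibitem{Crooks} G. E. Crooks, Phys. Rev. E \textbf{60}, 2721 (1999).
\bibitem{Merhav} N. Merhav and Y. Kafri, J. Stat. Mech. (2010) P12022.
\bibitem{Hasegawa} Y. Hasegawa and T. Van Vu, Phys. Rev. Lett. \textbf{123}, 110602 (2019).
\bibitem{Timpanaro} A. M. Timpanaro, G. Guarnieri, J. Goold, and G. T. Landi, Phys. Rev. Lett. \textbf{123}, 090604 (2019).
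\bibitem{Salazar} D. S. P. Salazar, \emph{Information bound for entropy production from the detailed fluctuation theorem}, arXiv:2010.04835.
\bibitem{Proesmans} K. Proesmans and J. M. Horowitz, J. Stat. Mech. (2019) 054005.
\bibitem{Potts} P. P. Potts and P. Samuelsson, Phys. Rev. E \textbf{100}, 052137 (2019).
\bibitem{Francica} G. Francica, Phys. Rev. E \textbf{105}, 014129 (2022).
\bibitem{TimpanaroFamily} A. M. Timpanaro, \emph{A family of thermodynamic uncertainty relations valid for general fluctuation theorems}, arXiv:2407.10390.
\bibitem{Nishiyama} Y. Hasegawa and T. Nishiyama, \emph{Thermodynamic entropic uncertainty relation}, arXiv:2502.06174.
\bibitem{Farih} B. Farih, \emph{Sharp bounds on the mean efficiency of a fluctuating machine}, arXiv:2609.15443, Appendix A.
\bibitem{Cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. (Wiley, Hoboken, 2006).
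\bibitem{Bennett} C. H. Bennett, J. Comput. Phys. \textbf{22}, 245 (1976).
\bibitem{Barndorff} O. Barndorff-Nielsen, \emph{Information and Exponential Families in Statistical Theory} (Wiley, Chichester, 1978).
\bibitem{Brown} L. D. Brown, \emph{Fundamentals of Statistical Exponential Families} (Institute of Mathematical Statistics, Hayward, 1986).
\bibitem{Lutwak} E. Lutwak, D. Yang, and G. Zhang, IEEE Trans. Inf. Theory \textbf{51}, 473 (2005).
\end{thebibliography}

\end{document}
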